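\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathbf 1}
\newcommand{\Xd}{\mathcal X_\delta}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{lemmaagain}{Lemma~\ref{lem:identities} (restated)}
\newtheorem*{theoremagain}{Theorem~\ref{thm:main} (restated)}

\title{\textbf{A short proof that Clifford trainable gates\\ suffice for function approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
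\noindent
A single qubit that repeatedly encodes its input as a rotation angle is a universal function approximator. Shaya and Pira showed that, away from the input zero, it remains universal when all trainable gates are Clifford gates, at a polynomial cost in depth. We give a short elementary proof of this theorem. We store the target angle in the direction in which a small rotation tips the Bloch vector, and we recover it with two mirror-image runs of a squaring recursion. The proof rests on two identities for $2\times2$ matrices, and its only outside ingredients are Euler angles and the Weierstrass approximation theorem. It needs no contraction estimate, no irrational angle, no Solovay--Kitaev theorem and no universality result for unrestricted gates. It also approximates each trainable gate itself, where the original proof does so up to an input-dependent change of basis.
\end{abstract}

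\tableofcontents

\section{Introduction}
\label{sec:intro}

In a data re-uploading model, gates that encode an input $x$ alternate with trainable gates, and the output is an expectation value~\cite{PS20}. If the trainable gates are arbitrary, one qubit can approximate every continuous function within the range of the readout~\cite{PS21,Yu22}.

Shaya and Pira~\cite{SP26} ask which quantum resources the trainable gates need for this. For coherence, imaginarity and entanglement they obtain lower bounds by gate-by-gate estimates. For magic they prove that none is needed: with the encoding $R_z(x)$ and inputs $\delta\le|x|\le1$, Clifford gates can replace all trainable gates with a polynomial increase in depth~\cite[Theorem~4]{SP26}. This is the main constructive theorem of their paper, and it is the one we reprove.

Their proof first manufactures one particular non-Clifford gate. It uses a quartic recursion with the attracting fixed point $1/\sqrt2$ and a weighted contraction estimate. The gate is obtained only up to an unknown rotation about the $z$ axis, which must be tracked through the circuit. An irrationality result~\cite{Boykin99} and the Solovay--Kitaev theorem then give all other gates. Continuous targets need a separate universality theorem, which is derived from the synthesis lemma of Yu et al.~\cite{Yu22}, Fej\'er means and Fej\'er--Riesz factorization. A later report on the optimal depth uses a recursion certified by interval arithmetic~\cite[Sec.~10.30.57]{Senge26}.

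An example suggests a more direct route. Suppose that we can rotate by a very small angle $a>0$ whose value we do not know. For integers $p$ and $q$, the gate $R_x(-qa)R_y(pa)$ moves the north pole of the Bloch sphere by about $a(p,q,0)$. The length of this displacement is unknown, but its direction is approximately $\arg(p+\ii q)$, and we can choose it freely. It is therefore enough to produce some small rotation and to turn a direction into a rotation angle. One squaring recursion does both.

\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=*,itemsep=4pt,topsep=3pt]
\item \textbf{An elementary proof.}
One construction gives both assertions of the theorem, the approximation of continuous targets and the polynomial depth (Theorem~\ref{thm:main}). Table~\ref{tab:comparison} lists what it replaces.
\item \textbf{Approximation of the gates themselves.}
The construction approximates each trainable gate in operator norm, with no unknown rotation left over (Appendix~\ref{app:magic}). The replacement of gates is thus valid for any input state and any readout.
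\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & Ref.~\cite{SP26} & This paper\\
\midrule
Recursion & $t\mapsto t+t(1-t)(1-2t^2)$, contraction estimate & $z\mapsto z^2$, closed form\\
Arbitrary gates & irrational angle, density, Solovay--Kitaev & rounding to integers, Euler angles\\
Continuous targets & Fej\'er, Fej\'er--Riesz, synthesis lemma of Ref.~\cite{Yu22} & Weierstrass\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:framework} sets up the model and states the two identities. Section~\ref{sec:magic} states the theorem and describes the construction, and Section~\ref{sec:discussion} comments on the depth. Appendices~\ref{app:aux} and~\ref{app:magic} contain the complete proof.

\section{Framework and notation}
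\label{sec:framework}
We write $\sigma=(X,Y,Z)$ for the Pauli matrices, $R_a(t)=e^{-\ii t\sigma_a/2}$ for the rotation about the axis $a$, $H$ for the Hadamard gate and $S=R_z(\pi/2)$. The norm $\norm{\cdot}$ is the operator norm. The symbol $O(t)$ stands for a number or matrix of norm at most $\kappa t$, and $\poly(t)$ for a number at most $\kappa t^\kappa$, where $\kappa$ is an absolute constant. For $\delta\in(0,1)$ we put
\[
 \Xd=\{x:\delta\le|x|\le1\},\qquad J=\lceil\log_2(1/\delta)\rceil,
\]
so that $1\le J<2^J<2/\delta$.

\subsection{The one-qubit model}
Fix $0<r\le1$. A circuit of depth $L$ with trainable gates $V_0,\ldots,V_L\in\SU$, and its model function, are
\begin{equation}
 U(x)=V_LR_z(x)\cdots V_1R_z(x)V_0,\qquad
 f(x)=\Tr\Bigl[Z\,U(x)\,\frac{\id+rZ}{2}\,U(x)^\dagger\Bigr].
\label{eq:model}
\end{equation}
A unitary is a Clifford gate if conjugation by it permutes $\pm X,\pm Y,\pm Z$. Following Ref.~\cite{SP26}, we call a product of Clifford gates and copies of $R_z(x)$ a \emph{word}, and the number of these copies its \emph{depth}. Up to a global phase, words are exactly the circuits~\eqref{eq:model} with Clifford trainable gates. We usually omit the argument $x$.

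Because $XR_z(x)X=R_z(-x)$, the adjoint of a word is a word of the same depth, and $R_z(kx+n\pi/2)$ is a word of depth $|k|$ for all integers $k,n$. The Clifford gate $C=R_x(-\pi/2)$ satisfies $CZC^\dagger=Y$, so conjugation by $C$ turns $R_z(t)$ into $R_y(t)$ at no cost in depth.

\subsection{One qubit in the Bloch picture}
We describe the Bloch vector $s$ of $U\ket0$ by its transverse part $w=s_x+\ii s_y$ and its height $z=s_z$. We call $(w,z)$ the \emph{coordinates} of the unitary $U$, and $\arg w$ its \emph{azimuth}. Explicitly, if $U\ket0=u\ket0+v\ket1$, then
\begin{equation}
 w=2\bar uv,\qquad z=|u|^2-|v|^2,\qquad |w|^2+z^2=1,\qquad
 UZU^\dagger=\begin{pmatrix}z&\bar w\\ w&-z\end{pmatrix}.
\label{eq:coordinates}
\end{equation}
The model function of a circuit is $f=rz$. By the last formula, an error $\eta$ in $U$ changes $f$ by at most $2\eta$.

Our basic operations are the quarter-turns about the Bloch vector in the two senses,
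\[
 U^+=USU^\dagger,\qquad U^-=US^\dagger U^\dagger .
\]
If $U$ is a word, then $U^\pm$ are words of twice its depth.

\begin{lemma}[Two identities]
\label{lem:identities}
Let $U$ have coordinates $(w,z)$. Then
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $U^\pm$ has coordinates $\bigl((z\mp\ii)w,\ z^2\bigr)$;
\item $(U^+ZU^+)^2=\id-2\ii zZ+O(z^2)$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:identities} verifies both. By (a), the two quarter-turns square the height and shift the azimuth by opposite amounts. By (b), a small height can be converted into a small rotation about a known axis.

\section{Approximation with Clifford trainable gates}
\label{sec:magic}
The following is Theorem~4 of Ref.~\cite{SP26}. In the terminology of that paper, having only Clifford trainable gates means having zero cumulative magic power.

\begin{theorem}[Shaya and Pira]
\label{thm:main}
For every continuous $g:[-1,1]\to[-r,r]$ and all $\varepsilon,\delta\in(0,1)$, some circuit~\eqref{eq:model} with Clifford trainable gates has a model function $f$ with $|f-g|\le\varepsilon$ on $\Xd$. When $g$ is itself the model function of a circuit of depth $D$ with arbitrary trainable gates, a depth polynomial in $D$, $1/\varepsilon$ and $1/\delta$ is enough.
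\end{theorem}

The proof in Appendix~\ref{app:magic} builds a rotation $R_z(\alpha)$ from three observations.

First, an azimuth can be turned into a rotation angle. Repeated squaring drives the Bloch vector to the equator. Its azimuth drifts on the way, but the drifts for $U\mapsto U^+$ and $U\mapsto U^-$ are exactly opposite. The half-turns about the two resulting vectors therefore combine to approximately $R_z(4\arg w)$ (Lemma~\ref{lem:azimuth}).

Second, squaring produces a rotation about the $y$ axis by a small positive angle $2a(x)$. We need only polynomial upper and lower bounds on this angle (Lemma~\ref{lem:small}).

Third, small rotations add. A product of conjugates of this rotation has $w\approx2aP$, where $P$ is any trigonometric polynomial with coefficients in $\mathbb Z+\ii\mathbb Z$. The unknown factor $a$ does not affect the azimuth, and we choose $P$ with $\arg P\approx\alpha/4$ (Lemma~\ref{lem:rotation}).

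The choice $\alpha=\arccos(g/r)$ then gives the first assertion of the theorem. Constant $\alpha$, applied to the Euler angles of the trainable gates, gives the second.

\section{Discussion and outlook}
\label{sec:discussion}
Clifford gates offer only discrete choices, and we have obtained continuous parameters as ratios of integers. The domain enters in one place, the lower bound on $a(x)$. Some restriction is unavoidable, since a word evaluated at $x=0$ is a Clifford gate and outputs $0$ or $\pm r$.

Theorem~\ref{thm:main} does not specify the polynomial. The proof in Ref.~\cite{SP26} yields $(D+1)^3\delta^{-4}\varepsilon^{-2}$ up to logarithms. Ours is linear in $1/\delta$ up to logarithms, but has much larger exponents in $D$ and $1/\varepsilon$. These can be reduced afterwards. Appendix~\ref{app:depth}, which is not needed for the theorem, adds a Newton iteration and the Solovay--Kitaev theorem to reach depth $(D+1)/\delta$ up to logarithms. We include it for comparison and claim no priority for this bound. The optimal depth is the subject of Ref.~\cite[Sec.~10.30.57]{Senge26}, which reports the lower bound $\Omega(D+1/\delta+\log(1/\varepsilon))$.

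\paragraph{Open questions.}
Our construction pays the factor $1/\delta$ for each trainable gate, so it does not decide whether the costs in $D$ and $1/\delta$ can be made additive. It also relies on the quarter-turn $S$. Is there an equally short argument for groups of trainable gates that contain no quarter-turn?

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Appendix~\ref{app:aux} contains two product estimates and the proof of Lemma~\ref{lem:identities}. Appendix~\ref{app:magic} proves Theorem~\ref{thm:main}. Appendix~\ref{app:depth} is the optional refinement of the depth.

\section{Auxiliary results}
\label{app:aux}

\subsection{Circuit approximation bounds}
For unitaries $A_l$ and $B_l$,
\begin{align}
 \norm{A_M\cdots A_1-B_M\cdots B_1}&\le\sum_l\norm{A_l-B_l},
\label{eq:telescope}\\
 \Bigl\lVert A_M\cdots A_1-\id-\sum_l(A_l-\id)\Bigr\rVert&\le\Bigl(\sum_l\norm{A_l-\id}\Bigr)^2 .
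\label{eq:add}
\end{align}
The first bound follows by exchanging one factor at a time. The matrix in the second equals $\sum_l(A_l-\id)(A_{l-1}\cdots A_1-\id)$, and~\eqref{eq:telescope} bounds the last factor of each term.

\subsection{The two identities}
\label{app:identities}
\begin{lemmaagain}
If $U$ has coordinates $(w,z)$, then \textup{(a)} $U^\pm$ has coordinates $((z\mp\ii)w,z^2)$, and \textup{(b)} $(U^+ZU^+)^2=\id-2\ii zZ+O(z^2)$.
\end{lemmaagain}
\begin{proof}
Put $N=UZU^\dagger$, so that $U^\pm=(\id\mp\ii N)/\sqrt2$. The amplitudes of $U^\pm\ket0$ are $(1\mp\ii z)/\sqrt2$ and $\mp\ii w/\sqrt2$. Inserting them into~\eqref{eq:coordinates} gives (a). For (b), the relations $N^2=\id$ and $NZ+ZN=2z\id$ give $U^+ZU^+=Z-z(\ii\id+N)$. The square of this matrix is $\id-2\ii zZ-2z^2(\id-\ii N)$.
\end{proof}

\section{Approximation with Clifford trainable gates}
\label{app:magic}
The three lemmas below are the three observations of Section~\ref{sec:magic}.

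\begin{lemma}[From an azimuth to a rotation angle]
\label{lem:azimuth}
Let $U$ be a word of depth $L$ with coordinates $(w,z)$, and let $m$ be a power of two. There is a word $W$ of depth $4mL$ and determinant one such that, at every input with $w\ne0$,
\[
 \norm{W-R_z(4\arg w)}\le4e^{-m|w|^2/2}.
\]
\end{lemma}
\begin{proof}
Apply the map $U\mapsto U^+$ to the given word $\log_2m$ times and call the result $U_+$. Define $U_-$ in the same way from $U\mapsto U^-$. These words have depth $mL$, and by Lemma~\ref{lem:identities}(a) their coordinates are
\[
 (cw,\,z^m)\quad\text{and}\quad(\bar cw,\,z^m),\qquad
 c=(z-\ii)(z^2-\ii)(z^4-\ii)\cdots(z^{m/2}-\ii)\ne0 .
\]
With $\varphi=\arg w$ and $\gamma=\arg c$, their azimuths are $\varphi\pm\gamma$. Hence~\eqref{eq:coordinates} reads
\[
 N_\pm:=U_\pm ZU_\pm^\dagger=z^mZ+\sqrt{1-z^{2m}}\;R_z(2\varphi\pm2\gamma)\,X,
\]
and $N_\pm X$ is within $2|z|^m$ of $R_z(2\varphi\pm2\gamma)$. By~\eqref{eq:telescope}, the word $W=N_+XN_-X$ is within $4|z|^m$ of $R_z(4\varphi)$. Finally, $|z|^m=(1-|w|^2)^{m/2}\le e^{-m|w|^2/2}$.
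\end{proof}

\begin{lemma}[A small rotation]
\label{lem:small}
For every $\xi\in(0,1)$ there are a word $K$ of depth $O(\delta^{-1}\log(2J/\xi))$ and a function $a$ such that, on $\Xd$,
\[
 K=\id-\ii aY+O(a^2),\qquad \Bigl(\frac{\xi}{2J}\Bigr)^4\le a\le\xi .
\]
\end{lemma}
\begin{proof}
Let $m\ge2$ be the power of two with $\log_2(2J/\xi)\le m<2\log_2(2J/\xi)$. For $0\le j<J$, the word $R_y(2^jx)R_z(2^jx)H$ has height $-\sin(2^jx)\cos(2^jx)$. Squaring $\log_2m$ times by Lemma~\ref{lem:identities}(a) gives a word of height
\[
 z_j=\bigl(\tfrac12\sin(2^{j+1}x)\bigr)^m\in[0,2^{-m}].
\]
Lemma~\ref{lem:identities}(b) turns it into a word $K_j=\id-2\ii z_jZ+O(z_j^2)$ of depth $16m2^j$. Put
\[
 K=C\,K_{J-1}\cdots K_0\,C^\dagger,\qquad a=2\sum_jz_j .
\]
The depth of $K$ is less than $16m2^J<32m/\delta$. Since the $z_j$ are nonnegative, \eqref{eq:add} gives $K=\id-\ii aY+O(a^2)$.

The upper bound is $a\le2J2^{-m}\le\xi$. For the lower bound, each $x\in\Xd$ has some $0\le j<J$ with $2^{j+1}|x|\in[1,2]$. The sine exceeds $1/2$ on this interval, so $a\ge z_j\ge4^{-m}\ge(\xi/(2J))^4$.
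\end{proof}

Every trigonometric polynomial of degree at most $d$ with coefficients in $\mathbb Z+\ii\mathbb Z$ can be written, with repeated terms, as
\begin{equation}
 P(x)=\sum_{l=1}^Me^{\ii\theta_l},\qquad \theta_l=k_lx+n_l\pi/2,\qquad k_l,n_l\in\mathbb Z,\quad |k_l|\le d .
\label{eq:polynomial}
\end{equation}

\begin{lemma}[A prescribed rotation]
\label{lem:rotation}
Let $\alpha$ be a real function, $\eta\in(0,1)$ and $Q\ge1$. Suppose that a polynomial~\eqref{eq:polynomial} satisfies $|P/Q-e^{\ii\alpha/4}|\le\eta$ on $\Xd$. Then some word $W$ of depth $(d+1/\delta)\poly(JM/\eta)$ and determinant one satisfies $W=R_z(\alpha)+O(\eta)$ on $\Xd$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is below a small absolute constant, since otherwise $W=\id$ will do. Take $K$ and $a$ from Lemma~\ref{lem:small} with $\xi=\eta/M^2$. By~\eqref{eq:add},
\[
 U:=\prod_{l=1}^MR_z(\theta_l)\,K\,R_z(-\theta_l)
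 =\id+a\begin{pmatrix}0&-\bar P\\ P&0\end{pmatrix}+O(M^2a^2).
\]
By~\eqref{eq:coordinates}, this word has $w=2aP+O(M^2a^2)$. Since $M^2a\le\eta$ and $Q\ge1$,
\[
 \frac{w}{2aQ}=e^{\ii\alpha/4}+O(\eta).
\]
As $\eta$ is small, it follows that $\arg w=\alpha/4+O(\eta)$ modulo $2\pi$, and that $|w|\ge a\ge a_0:=(\xi/(2J))^4$.

Apply Lemma~\ref{lem:azimuth} to $U$ with the least power of two $m\ge2a_0^{-2}\ln(1/\eta)$. The resulting word $W$ is within $4\eta$ of $R_z(4\arg w)=R_z(\alpha)+O(\eta)$. Its depth is at most $4mM\bigl(2d+O(\delta^{-1}\log(2J/\xi))\bigr)$, and both $m$ and $J/\xi$ are $\poly(JM/\eta)$.
\end{proof}

\begin{theoremagain}
For every continuous $g:[-1,1]\to[-r,r]$ and all $\varepsilon,\delta\in(0,1)$, some word has a model function $f$ with $|f-g|\le\varepsilon$ on $\Xd$. If $g$ is the model function of an arbitrary circuit of depth $D$, a depth polynomial in $D$, $1/\varepsilon$ and $1/\delta$ is enough.
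\end{theoremagain}
\begin{proof}
Put $\alpha=\arccos(g/r)$ and extend $e^{\ii\alpha/4}$ from $[-1,1]$ to a continuous $2\pi$-periodic function. By the Weierstrass theorem, every such function is a uniform limit of trigonometric polynomials, and we may take their coefficients in $\mathbb Q+\ii\mathbb Q$. Clearing denominators gives $P$ and $Q$ as in Lemma~\ref{lem:rotation} for every $\eta$. The word $CWC^\dagger$ is then within $O(\eta)$ of $R_y(\alpha)$, whose height is $\cos\alpha=g/r$. Its model function is therefore $g+O(\eta)$ on $\Xd$, which proves the first assertion.

For the second assertion, let $\alpha$ be any constant. Take $Q=1/\eta$ and let $P$ be a point of $\mathbb Z+\ii\mathbb Z$ nearest to $Qe^{\ii\alpha/4}$. Then Lemma~\ref{lem:rotation} applies with $d=0$ and $M=|\mathrm{Re}\,P|+|\mathrm{Im}\,P|=O(1/\eta)$. It gives
\begin{equation}
 W=R_z(\alpha)+O(\eta)\ \text{ on }\Xd,\qquad\text{with depth }\ \delta^{-1}\poly(J/\eta).
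\label{eq:constant}
\end{equation}
Write each of the $D+1$ trainable gates of the circuit for $g$ in Euler angles, as $R_z(\alpha_1)\,CR_z(\alpha_2)C^\dagger R_z(\alpha_3)$, and replace the three rotations by words~\eqref{eq:constant}. By~\eqref{eq:telescope}, the unitary of the circuit, and hence its model function, changes by $O((D+1)\eta)$ on $\Xd$. This is at most $\varepsilon$ when $\eta$ is a small constant times $\varepsilon/(D+1)$. The new circuit is a word of depth
\[
 D+3(D+1)\,\delta^{-1}\poly\bigl(J(D+1)/\varepsilon\bigr),
\]
which is polynomial in $D$, $1/\varepsilon$ and $1/\delta$ because $J<2/\delta$.
\end{proof}

\paragraph{Relation to composite pulses and quantum signal processing.}
Squaring the height by combining a sequence with its phase-shifted inverse is the recursive expansion of Levitt and Ernst~\cite{LE83}; see Ref.~\cite{CP87} for a fixed-point view of such schemes. The quarter-turn $USU^\dagger$ is also the building block of the recursion in Ref.~\cite{SP26}.
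The closest precedent for Lemma~\ref{lem:azimuth} is due to Rossi, Ceroni and Chuang~\cite[App.~E]{RCC23}. They extract an unknown conjugating $z$ rotation by using quantum signal processing to map the conjugated gate to a known one. Here the two mirror-image recursions achieve this with Clifford gates.
Summing conjugated small rotations to form a trigonometric polynomial is the Fourier synthesis of ensemble control~\cite{PK07}, which also appears in Ref.~\cite[App.~E.1]{SP26}. In those settings the small angles can be chosen freely. In ours the angle is unknown, which is why we use only the argument of $P$. Adiabatic pulses gain their insensitivity to the field strength in a similar way, by following the direction of the field~\cite{GK91}.

\section{Reducing the depth}
\label{app:depth}
This appendix is not used in the proof of Theorem~\ref{thm:main}. Let $T=R_z(\pi/4)$. We use the Solovay--Kitaev theorem in the following form: for $\eta\in(0,1)$, every $V\in\SU$ is, up to a global phase, within $\eta$ of a product of $\poly(\log_2(2/\eta))$ gates $H$, $T$ and $T^\dagger$~\cite{DN06}.

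\begin{proposition}[Nearly linear depth]
In the second assertion of Theorem~\ref{thm:main}, the depth can be taken to be $\frac{D+1}{\delta}\poly\bigl(\log_2\frac{2(D+1)}{\varepsilon\delta}\bigr)$.
\end{proposition}
\begin{proof}
We first find a fixed product that squares the error of an approximation $A=Te^{-\ii v\cdot\sigma}$ of $T$, where $v\in\mathbb R^3$ is small. Write $B(G)$ for the rotation of Bloch vectors induced by a gate $G$, and $\Pi_x,\Pi_y,\Pi_z$ for the projectors onto the axes. Let $\mathcal L$ be the set of real $3\times3$ matrices $\lambda$ for which some fixed product $E(A)$ of $A$, $A^\dagger$ and Clifford gates satisfies
\[
 E(A)=\id-\ii(\lambda v)\cdot\sigma+O(|v|^2),
\]
with a constant that may depend on the product. Products and adjoints show that $\mathcal L$ is an additive group. If $G$ is a product of $T^{\pm1}$ and Clifford gates, conjugating $E(A)$ by the same product with $A$ in place of $T$ replaces $\lambda$ by $B(G)\lambda$. So $\mathcal L$ is closed under left multiplication by the ring that these $B(G)$ generate.

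This ring contains $2\Pi_z=\id+B(Z)$. The gate $HTH$ has height $1/\sqrt2$, so three squarings give a gate $G$ with $B(G)_{zz}=1/16$. The ring therefore contains $(2\Pi_z)B(G)(2\Pi_z)=\Pi_z/4$ and, by Clifford conjugation, $\Pi_x/4$ and $\Pi_y/4$. The products $ZA^\dagger ZA$ and $S^\dagger A^2$ show that $\id-B(Z)$ and $\id+B(T^\dagger)$ lie in $\mathcal L$. Hence $\mathcal L$ contains
\[
 \tfrac12(\Pi_x+\Pi_y)\bigl(\id-B(Z)\bigr)+\tfrac12\Pi_z\bigl(\id+B(T^\dagger)\bigr)=\id .
\]
The corresponding product satisfies $AE(A)^\dagger=T+O(\norm{A-T}^2)$. The determinant of $AE(A)^\dagger$ does not depend on $v$, so it equals one.

Now take a word~\eqref{eq:constant} within a sufficiently small absolute constant of $T$ on $\Xd$. It has depth $\delta^{-1}\poly(J)$. After $k$ steps of $A\mapsto AE(A)^\dagger$ the error is $O(2^{-2^k})$, and each step multiplies the depth by a constant. Error $\eta^2$ is thus reached at depth $\delta^{-1}\poly(J\log_2(2/\eta))$. Substituting this word for $T$ in the Solovay--Kitaev products approximates each trainable gate within $O(\eta)$ up to a phase. It remains to take $\eta$ to be a small constant times $\varepsilon/(D+1)$.
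\end{proof}

\end{document}
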